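# A Short Proof of the Joint Gaussian Approximation for Pairwise Differencing Distribution Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

I give a short, self-contained proof of the main theorem of Szini (2026), which describes the joint distribution of conditional logit estimators computed at several thresholds of a network outcome. The proof needs no projection of the score and no preliminary consistency or single-threshold theorem. One elementary variance inequality shows that the score covariance estimator concentrates, and this concentration yields the central limit theorem. Concavity and compactness do the rest. All three parts of the theorem are obtained, with no restriction on the relative convergence rates and no limit imposed on the correlation matrix. The hypotheses are weaker than the original ones: four moments replace six, and independent sampling of nodes and the rank condition on the Hessian are dropped.

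## 1 Introduction

Distribution regression describes a conditional distribution by fitting a binary choice model at each of several thresholds. Chernozhukov, Fernández-Val and Weidner (2024) brought the method to networks with sender and receiver fixed effects. Szini (2026) removes these effects with the conditional likelihood of Charbonneau (2017) and Jochmans (2018). The main result of that paper, its Theorem 3, is a joint Gaussian approximation across thresholds, on which its simultaneous confidence bands and equality tests rest.

The theorem has to deal with three difficulties. The likelihood sums over overlapping quadruples of nodes, the convergence rate may differ between thresholds, and the normalized covariance matrix need not converge. The original proof (Appendices C and E of that paper) begins with consistency and uniform convergence of the Hessian. It then projects the score onto single dyads, applies Lyapunov's theorem to the projection, and compares the sample, conditional and population covariance matrices. A second equicontinuity argument and a series of matrix perturbation bounds give the feasible statement. I know of no other proof.

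This paper makes three simplifications. First, it treats the score directly. Differentiating the characteristic function of the score produces, up to negligible terms, the matrix at the center of the sandwich variance estimator. Feasible inference requires that matrix to concentrate in any case, so asymptotic normality costs only a few more lines.

Second, a small change in the parameter multiplies each logistic score and Hessian contribution by a factor close to one. Together with concavity, this replaces the consistency theorem and both equicontinuity arguments.

Third, it is enough to consider nonrandom covariates and fixed effects, and subsequences along which the normalized matrices converge. Slutsky's theorem then replaces the perturbation bounds. Beyond elementary inequalities and basic facts about weak convergence, the only outside result used is Lévy's continuity theorem.

The individual tools are not new. The characteristic function argument is the form of Stein's (1972) method found in Tikhomirov (1981) and Bolthausen (1982). Janson (1988) and Chen and Shao (2004) give general limit theorems under local dependence, and Kojevnikov, Marmer and Song (2021) apply Stein's method conditionally to network data. The use of concavity follows Hjort and Pollard (1993), and the multiplicative Hessian bound is that of Bach (2010, Proposition 1). Subsequence arguments are standard in uniform inference (Andrews, Cheng and Guggenberger, 2020).

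Among related conditional likelihood estimators, Graham (2017), Jochmans (2018), Muris and Pakel (2025) and Resende et al. (2025) obtain normality through projections, and the last of these also exploits convexity. Closer in method are Tabord-Meehan (2019) and Harrison and Jacho-Chávez (2026), who apply Janson's theorem to linear dyadic regression. The latter paper, building on Hansen and Lee (2019), handles unequal rates by orthonormalizing the restrictions, as I do below.

**Plan of the paper.** Section 2 defines the model and the estimator. Section 3 states the theorem and compares its assumptions with the original ones. Section 4 concludes. The two appendices contain the complete proof.

## 2 Model and Estimation

### 2.1 The Network Model

There are $n$ nodes. A *dyad* is an ordered pair $(i,j)$ of distinct nodes, with outcome $y_{ij}$ and covariates $x_{ij}\in\mathbb R^p$. Fix thresholds $y_1<\dots<y_K$ and set $\tilde y_{ij,k}=1\{y_{ij}\le y_k\}$. The *design* $\mathcal F_n$ consists of all covariates and all fixed effects $\alpha_{i,k},\gamma_{j,k}$.

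As in Szini (2026, Sections 2 and 4.1), given $\mathcal F_n$ the vectors $(\tilde y_{ij,1},\dots,\tilde y_{ij,K})$ are independent across dyads, and
$$
\Pr(\tilde y_{ij,k}=1\mid\mathcal F_n)=\Lambda(x_{ij}'\theta_{k,0}+\alpha_{i,k}+\gamma_{j,k}).\tag{1}
$$
Here $\Lambda$ is the logistic distribution function, with density $f=\Lambda(1-\Lambda)$. Dependence across thresholds within a dyad is unrestricted. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

### 2.2 The Conditional Likelihood Estimator

A *quadruple* $\sigma=(i,i';j,j')$ is an ordered list of four distinct nodes. There are $m_n=n(n-1)(n-2)(n-3)$ quadruples. The dyads of $\sigma$ form the set $d(\sigma)=\{i,i'\}\times\{j,j'\}$. Define
$$
r_\sigma=x_{ij}-x_{ij'}-x_{i'j}+x_{i'j'} .
$$
Let $z_{\sigma,k}$ equal $1$ if $(\tilde y_{ij,k},\tilde y_{ij',k},\tilde y_{i'j,k},\tilde y_{i'j',k})=(1,0,0,1)$, equal $-1$ if this vector is $(0,1,1,0)$, and equal $0$ otherwise. A quadruple is *informative* at threshold $k$ if $z_{\sigma,k}\ne0$. The expected share of informative quadruples is $p_{n,k}=m_n^{-1}\sum_\sigma\Pr(z_{\sigma,k}\neq0)$.

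The estimator $\hat\theta_k$ maximizes, over a set $\Theta\subset\mathbb R^p$, the concave function
$$
L_k(\theta_k)=\sum_\sigma z_{\sigma,k}^2\log\Lambda(z_{\sigma,k}r_\sigma'\theta_k).
$$
The summand indexed by $\sigma$ has gradient $s_{\sigma,k}$ and Hessian $-h_{\sigma,k}$, where
$$
s_{\sigma,k}(\theta_k)=z_{\sigma,k}\Lambda(-z_{\sigma,k}r_\sigma'\theta_k)\,r_\sigma,\qquad
h_{\sigma,k}(\theta_k)=z_{\sigma,k}^2f(r_\sigma'\theta_k)\,r_\sigma r_\sigma'.\tag{2}
$$
Each summand is a conditional log-likelihood (Charbonneau, 2017), so it satisfies the usual two identities.

**Lemma 1.** (Likelihood identities) *At $\theta_{k,0}$,*
$$
\mathbb E[s_{\sigma,k}\mid\mathcal F_n]=0,\qquad \mathbb E[s_{\sigma,k}s_{\sigma,k}'\mid\mathcal F_n]=\mathbb E[h_{\sigma,k}\mid\mathcal F_n].
$$

*Proof.* See Appendix A.

Let $\theta,\theta_0,\hat\theta$ and $s_\sigma(\theta)$ be the vectors in $\mathbb R^{Kp}$ obtained by stacking over $k$. Let $h_\sigma(\theta)$ be block diagonal with blocks $h_{\sigma,k}(\theta_k)$. The sandwich variance estimator is $\hat\Omega=H(\hat\theta)^{-1}\Upsilon(\hat\theta)H(\hat\theta)^{-1}$, where
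$$
H(\theta)=-\sum_\sigma h_\sigma(\theta),\qquad
\Upsilon(\theta)=\sum_{(\sigma,\tau):\,|d(\sigma)\cap d(\tau)|=1}s_\sigma(\theta)s_\tau(\theta)'.
$$
This $\Upsilon$ equals the six-fold sum with factor 16 in Szini (2026). Indeed, exchanging the two senders or the two receivers reverses the signs of both $z_{\sigma,k}$ and $r_\sigma$, which leaves $s_\sigma$ unchanged. The $4\times4$ possible positions of the shared dyad therefore contribute equally.

## 3 Joint Inference Across Thresholds

Let $D=\operatorname{diag}\big(n^3p_{n,1}^{1/2}I_p,\dots,n^3p_{n,K}^{1/2}I_p\big)$. The proof uses four assumptions.

**Assumption 1.** (Parameter space) *$\Theta$ is compact and contains each $\theta_{k,0}$ in its interior.*

**Assumption 2.** (Moments) *$\mathbb E\|x_{ij}\|^4$ is bounded uniformly in $i,j,n$.*

**Assumption 3.** (Information) *For each $k$, $np_{n,k}\to\infty$ and $\sum_\sigma\mathbb E\operatorname{tr}h_{\sigma,k}(\theta_{k,0})=O(n^4p_{n,k})$.*

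**Assumption 4.** (Nondegeneracy) *For some $c>0$, $\Pr\{\lambda_{\min}(D^{-1}\Upsilon(\theta_0)D^{-1})\ge c\}\to1$.*

All four follow from the hypotheses of Theorem 3 in Szini (2026). Assumptions 1 and 4 are Assumptions 3.2 and 4.1 there. Assumption 2 is implied by the sixth-moment bound in Assumption 3.5. Assumption 3 is implied by Assumption 3.4, which asks the normalized expected Hessian to have a nonsingular limit, whereas boundedness suffices here.

Let $\hat S$ be the diagonal matrix of standard errors $\hat\Omega_{ll}^{1/2}$, and put
$$
T=\hat S^{-1}(\hat\theta-\theta_0),\qquad \hat P=\hat S^{-1}\hat\Omega\hat S^{-1}.
$$
When $\hat\Omega$ is undefined or not positive definite, use the identity matrix in its place in all statistics. Write $d_{\rm BL}(\mu,\nu)$ for the supremum of $|\int g\,d\mu-\int g\,d\nu|$ over 1-Lipschitz functions $g$ with $|g|\le1$.

**Theorem 1.** (Joint asymptotic distribution) *In the model of Section 2, under Assumptions 1–4, $\hat\Omega$ is well defined and positive definite with probability tending to one, and the following hold.*

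*(i) The conditional law of $T$ satisfies*
$$
d_{\rm BL}\big(\mathcal L(T\mid\mathcal F_n),\,N(0,\hat P)\big)\xrightarrow{p}0 .
$$

*(ii) For each fixed nonzero $a\in\mathbb R^{Kp}$,*
$$
\frac{a'(\hat\theta-\theta_0)}{(a'\hat\Omega a)^{1/2}}\xrightarrow{d}N(0,1).
$$

*(iii) For each fixed $q\times Kp$ matrix $R$ of rank $q$,*
$$
[R(\hat\theta-\theta_0)]'(R\hat\Omega R')^{-1}[R(\hat\theta-\theta_0)]\xrightarrow{d}\chi^2_q .
$$

*Proof.* See Appendix B.

The second identity in Lemma 1 is used twice in the proof. It turns the upper bound on the Hessian in Assumption 3 into an upper bound on the score variance. It also turns the lower bound on the score variance in Assumption 4 into a lower bound on the Hessian. As a result, no law of large numbers over the covariates is needed, which is why they may be arbitrarily dependent. Their fourth moments serve only to bound $\max_{ij}\|x_{ij}\|$.

**Remark 1** (Scope of the nondegeneracy condition). Assumption 4, which is unchanged from the original theorem, restricts sparsity. Suppose that $K=1$, the covariates are bounded, and all probabilities in (1) lie between two fixed positive multiples of some $\rho_n\to0$. Then $p_{n,1}$ has order $\rho_n^2$. Two informative quadruples that share exactly one dyad have at least three ones among their seven indicators. Hence $\mathbb E\|\Upsilon(\theta_0)\|=O(n^6\rho_n^3)=o(n^6p_{n,1})$, and Assumption 4 fails. Neither the original theorem nor Theorem 1 covers this case.

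## 4 Conclusion

The joint limit theory of the pairwise differencing estimator can be derived for all thresholds at once and without projections. A single variance inequality controls the Hessian, the covariance estimator and the characteristic function of the score. This gives the full conclusion of Theorem 3 in Szini (2026) under weaker assumptions.

## Appendix A Proof of Lemma 1

Condition on $\mathcal F_n$. By independence, $\Pr(z_{\sigma,k}=1)/\Pr(z_{\sigma,k}=-1)$ is the product of the odds at $(i,j)$ and $(i',j')$ divided by the product of the odds at $(i,j')$ and $(i',j)$. By (1) the fixed effects cancel, and the ratio equals $\exp(r_\sigma'\theta_{k,0})$.

Put $\lambda=\Lambda(r_\sigma'\theta_{k,0})$ and $w=\Pr(z_{\sigma,k}\ne0)$. Then $s_{\sigma,k}$ equals $(1-\lambda)r_\sigma$ with probability $w\lambda$, equals $-\lambda r_\sigma$ with probability $w(1-\lambda)$, and is zero otherwise. Its mean is zero, and its second moment is $w\lambda(1-\lambda)r_\sigma r_\sigma'=\mathbb Eh_{\sigma,k}$. ∎

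## Appendix B Proof of Theorem 1

*Set up.* Let $Q=n^2D^{-1}$, which has diagonal blocks $(n^2p_{n,k})^{-1/2}I_p$. Use the local parameter $u$ defined by $\theta=\theta_0+Qu$, and set
$$
\ell(u)=n^{-2}\sum_kL_k(\theta_k),\qquad \xi_\sigma(u)=n^{-2}Qs_\sigma(\theta),\qquad \eta_\sigma(u)=n^{-2}Qh_\sigma(\theta)Q .
$$
The gradient of $\ell$, its negative Hessian, and the matrix $D^{-1}\Upsilon(\theta)D^{-1}$ are, respectively,
$$
W(u)=\sum_\sigma\xi_\sigma(u),\qquad A(u)=\sum_\sigma\eta_\sigma(u),\qquad U(u)=\sum_{|d(\sigma)\cap d(\tau)|=1}\xi_\sigma(u)\xi_\tau(u)'.
$$
The argument is omitted when $u=0$. Define two functions of the design,
$$
J_n=\mathbb E[A\mid\mathcal F_n],\qquad \varepsilon_n=\big(1+\max_\sigma\|r_\sigma\|\big)\|Q\| .
$$

Steps 1–4 concern a *nonrandom* sequence of designs, indexed by an infinite set of values of $n$. In those steps $\Pr$ and $\mathbb E$ refer to the conditional law given the design, while the constants $p_{n,k}$ keep their original values. Suppose that, for some $M<\infty$,
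$$
\varepsilon_n\to0,\qquad \operatorname{tr}J_n\le M,\qquad \Pr\{\lambda_{\min}(U)\ge c\}\ge\tfrac12 .\tag{3}
$$
I show that the conclusions of the theorem hold along a subsequence. Step 5 shows that this suffices.

**Step 1.** *Concentration.* By (2), Lemma 1 and (3),
$$
\|\xi_\sigma\|\le\frac{\varepsilon_n}{n^2},\qquad
\|\eta_\sigma\|\le\operatorname{tr}\eta_\sigma\le\frac{\varepsilon_n^2}{n^2},\qquad
n^2\sum_\sigma\mathbb E\|\xi_\sigma\|^2=\operatorname{tr}J_n\le M.\tag{4}
$$

Write $\sigma\sim\tau$ if the two quadruples share a dyad, including the case $\sigma=\tau$. Each dyad lies in at most $4n^2$ quadruples, so each $\sigma$ has at most $16n^2$ neighbors. Only $O(n)$ of them share more than one dyad with $\sigma$, since that requires three common nodes. Define
$$
G=\sum_{\sigma\sim\tau}\xi_\sigma\xi_\tau',\qquad
N_\sigma=\sum_{\tau:\,\tau\sim\sigma}\|\xi_\tau\|,\qquad
\Gamma=\sum_\sigma\|\xi_\sigma\|N_\sigma ,
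$$
where the first sum runs over ordered pairs. These counts, (4), and the inequality $2\|\xi_\sigma\|\|\xi_\tau\|\le\|\xi_\sigma\|^2+\|\xi_\tau\|^2$ give
$$
N_\sigma\le16\varepsilon_n,\qquad \mathbb E\Gamma\le16M,\qquad \mathbb E\|G-U\|=O(1/n).\tag{5}
$$
In particular, $\mathbb EG$ and $J_n$ are bounded. Pass to a subsequence along which $\mathbb EG\to V$ and $J_n\to J$.

**Lemma 2.** (Variance bound) *Let $X_1,\dots,X_m$ be real random variables, where $X_t$ is determined by the indicators on a nonrandom set $d_t$ of at most eight dyads. If $\sum_{t:\,e\in d_t}|X_t|\le\beta$ for every dyad $e$, where $\beta$ is a constant, then*
$$
\operatorname{Var}\Big(\sum_tX_t\Big)\le16\beta\sum_t\mathbb E|X_t| .
$$

*Proof.* Let $Y_t$ be the sum of those $X_{t'}$ for which $d_{t'}$ meets $d_t$. Then $|Y_t|\le8\beta$, and the other summands are independent of $X_t$. The variance therefore equals $\sum_t\mathbb E[X_t(Y_t-\mathbb EY_t)]\le16\beta\sum_t\mathbb E|X_t|$. ∎

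For an entry of $A$, the lemma applies with $\beta=4\varepsilon_n^2$ and $\sum_t\mathbb E|X_t|\le M$. For an entry of $G$, take the summands indexed by pairs $\sigma\sim\tau$. The absolute values of those involving a given dyad $e$ add up to at most
$$
2\sum_{\sigma:\,e\in d(\sigma)}\|\xi_\sigma\|N_\sigma\le128\varepsilon_n^2,
$$
and $\sum_t\mathbb E|X_t|\le\mathbb E\Gamma\le16M$. Both variances are thus $O(\varepsilon_n^2)$. With (5), this gives
$$
A\to J,\qquad G\to V,\qquad U\to V\qquad\text{in }L^1.\tag{6}
$$

Both limits are positive definite. The last condition in (3) and $U\to V$ force $\lambda_{\min}(V)\ge c$. Next, let $\xi_{\sigma,k}$ be the $k$th block of $\xi_\sigma$. For $b\in\mathbb R^p$, the neighbor count and Lemma 1 give
$$
b'(\mathbb EG)_{kk}b=\sum_{\sigma\sim\tau}\mathbb E[(b'\xi_{\sigma,k})(b'\xi_{\tau,k})]\le16n^2\sum_\sigma\mathbb E(b'\xi_{\sigma,k})^2=16\,b'(J_n)_{kk}b .
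$$
Since $J$ is block diagonal, taking limits shows that $\lambda_{\min}(J)\ge c/16$.

**Step 2.** *Normality of the score.* Fix $b\in\mathbb R^{Kp}$. Let $v=b'Vb$, $\varphi_n(t)=\mathbb Ee^{\mathrm itb'W}$ and $W_\sigma=\sum_{\tau:\,\tau\sim\sigma}\xi_\tau$. The vector $W-W_\sigma$ involves no dyad of $\sigma$, so it is independent of $\xi_\sigma$, which has mean zero. Hence
$$
\varphi_n'(t)=\mathrm i\sum_\sigma\mathbb E\Big[b'\xi_\sigma\,e^{\mathrm itb'W}\big(1-e^{-\mathrm itb'W_\sigma}\big)\Big].
$$
Replace the last factor by $\mathrm itb'W_\sigma$. Because $\sum_\sigma\xi_\sigma W_\sigma'=G$, the right side becomes $-t\,\mathbb E[b'Gb\,e^{\mathrm itb'W}]$. Because $|1-e^{-\mathrm ix}-\mathrm ix|\le x^2/2$, the error for $0\le t\le1$ is at most
$$
\tfrac12\|b\|^3\sum_\sigma\mathbb E\big[\|\xi_\sigma\|N_\sigma^2\big]\le8\|b\|^3\varepsilon_n\mathbb E\Gamma .
$$
By (5) and (6), therefore,
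$$
\sup_{0\le t\le1}|\varphi_n'(t)+tv\varphi_n(t)|\le\mathbb E|b'(G-V)b|+O(\varepsilon_n)\to0 .
$$
So the derivative of $e^{vt^2/2}\varphi_n(t)$ tends to zero uniformly on $[0,1]$. Since $\varphi_n(0)=1$, it follows that $\varphi_n(1)\to e^{-v/2}$. Lévy's continuity theorem gives $W\xrightarrow{d}N(0,V)$.

**Step 3.** *The estimator and its variance estimator.* Let $\delta=\varepsilon_n^{1/2}$ and $\mathcal B=\{u:\|u\|\le1/\delta\}$. Moving from $0$ to a point of $\mathcal B$ changes $\theta$, and every index $r_\sigma'\theta_k$, by at most $\delta$. The functions $\log\Lambda$ and $\log f$ are 1-Lipschitz, since their derivatives are $1-\Lambda$ and $1-2\Lambda$. By (2), the move thus multiplies every entry of $\xi_\sigma$ and $\eta_\sigma$ by a factor in $[e^{-\delta},e^{\delta}]$. Consequently,
$$
\sup_{u\in\mathcal B}\|A(u)-A\|\le(e^\delta-1)\operatorname{tr}A\xrightarrow{p}0,\qquad
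\sup_{u\in\mathcal B}\|U(u)-U\|\le(e^{2\delta}-1)\Gamma\xrightarrow{p}0 .\tag{7}
$$

With probability tending to one, then, $\lambda_{\min}(A(u))\ge c/32$ throughout $\mathcal B$ and, by Step 2, $\|W\|<c/(64\delta)$. On that event, Taylor's theorem gives
$$
\ell(u)-\ell(0)\le\frac{\|W\|}{\delta}-\frac{c}{64\delta^2}<0\qquad\text{whenever }\|u\|=1/\delta .
$$
By concavity, $\ell(u)<\ell(0)$ outside $\mathcal B$ as well. The point $\hat u=Q^{-1}(\hat\theta-\theta_0)$ satisfies $\ell(\hat u)\ge\ell(0)$, so it lies in $\mathcal B$, and $\|\hat\theta-\theta_0\|\le\delta$. For large $n$, Assumption 1 then places each $\hat\theta_k$ in the interior of $\Theta$, and the first-order condition reads
$$
0=W(\hat u)=W-\Big(\int_0^1A(t\hat u)\,dt\Big)\hat u .
$$
By (6) and (7), the integral and $A(\hat u)$ converge in probability to $J$, and $U(\hat u)$ converges in probability to $V$. With $\Sigma=J^{-1}VJ^{-1}$, which is positive definite, it follows that
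$$
\hat u\xrightarrow{d}N(0,\Sigma),\qquad
\hat\Sigma:=Q^{-1}\hat\Omega Q^{-1}=A(\hat u)^{-1}U(\hat u)A(\hat u)^{-1}\xrightarrow{p}\Sigma .\tag{8}
$$
In particular, $\hat\Omega$ is well defined and positive definite with probability tending to one.

**Step 4.** *Studentization.* The matrix $Q$ is diagonal with positive entries, so it cancels from $T$ and $\hat P$. Thus $T_l=\hat u_l/\hat\Sigma_{ll}^{1/2}$, and $\hat P$ is the correlation matrix of $\hat\Sigma$. Let $P$ be the correlation matrix of $\Sigma$. By (8), $T\xrightarrow{d}N(0,P)$ and $\hat P\xrightarrow{p}P$. Both laws in (i) therefore approach $N(0,P)$, which gives (i).

For (iii), write $RQ=B_nO_n$, where $B_n=(RQ^2R')^{1/2}$ is positive definite and $O_nO_n'=I_q$. Pass to a further subsequence along which $O_n\to O_*$, so that $O_*O_*'=I_q$. The factor $B_n$ cancels from the Wald statistic, which equals
$$
(O_n\hat u)'(O_n\hat\Sigma O_n')^{-1}(O_n\hat u).
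$$
By (8), $O_n\hat u\xrightarrow{d}N(0,O_*\Sigma O_*')$, and $O_n\hat\Sigma O_n'$ converges in probability to the positive definite matrix $O_*\Sigma O_*'$. This gives (iii). The same factorization with $R=a'$ writes the ratio in (ii) as $O_n\hat u/(O_n\hat\Sigma O_n')^{1/2}$, which gives (ii) along a further subsequence.

**Step 5.** *Random designs.* Return to unconditional probabilities, and fix $a$ and $R$. Let $\Delta_n$ be the sum of the following functions of the design:

- the conditional probability that $\hat\Omega$ is undefined or not positive definite;
- the conditional expectation of the distance in (i);
- the $d_{\rm BL}$ distances from the conditional laws of the statistics in (ii) and (iii) to $N(0,1)$ and $\chi^2_q$, respectively.

It is enough to show that $\Delta_n\xrightarrow{p}0$. Since $\Delta_n$ is bounded, this implies $\mathbb E\Delta_n\to0$. Part (i) then follows by Markov's inequality, and the other assertions follow by averaging over the design.

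Put $\pi_n=\min_kp_{n,k}$, so that $n\pi_n\to\infty$ and $\|Q\|^4=O(n^{-4}\pi_n^{-2})$. Assumption 2 gives
$$
\mathbb E\max_\sigma\|r_\sigma\|^4\le4^4\sum_{i\ne j}\mathbb E\|x_{ij}\|^4=O(n^2),
$$
and hence $\mathbb E\varepsilon_n^4=O((n\pi_n)^{-2})$. Assumption 3 gives $\mathbb E\operatorname{tr}J_n\le C$ for some constant $C$. By Markov's inequality and Assumption 4,
$$
\begin{gathered}
\Pr\{\varepsilon_n>(n\pi_n)^{-1/4}\}\to0,\qquad \Pr\{\operatorname{tr}J_n>M\}\le C/M,\\
\Pr\big\{\Pr(\lambda_{\min}(U)<c\mid\mathcal F_n)>\tfrac12\big\}\to0 .
\end{gathered}\tag{9}
$$

Suppose that, for some $\kappa>0$, $\Pr(\Delta_n>\kappa)>\kappa$ for infinitely many $n$. Choose $M>2C/\kappa$. For all large such $n$, the three events in (9) have total probability less than $\kappa$. So there is a design that lies outside all three and has $\Delta_n>\kappa$. These designs form a nonrandom sequence satisfying (3). By Steps 1–4, $\Delta_n\to0$ along a subsequence of it, which is a contradiction. Hence $\Delta_n\xrightarrow{p}0$, and Theorem 1 follows. ∎
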